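# The price of structural adaptation in sup-norm for d-dimensional Hölder classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a Hölder function in sup-norm in the Gaussian white noise model, without knowing whether its Fourier transform is supported in a given closed cone $E$. Such constraints include additive models, multi-index models and homogeneous linear differential equations with constant coefficients. We give a necessary and sufficient condition on $E$ for one estimator to attain the minimax exponents of convergence, with and without the constraint, at every smoothness. For a semialgebraic cone of dimension $k$, the condition is that $E$ lies in finitely many $k$-dimensional subspaces, so that the model is an additive multi-index model. For every other semialgebraic cone, adaptation costs a power of the sample size at some smoothness levels. For the wave equation in space-time dimension $d\ge3$ we find the exact price. An estimator with optimal exponents on all Hölder classes gains nothing in exponent on solutions of smoothness below $d(d-2)/2$, and it can gain a full dimension from this value on.

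**Key Words:** adaptive estimation, additive multi-index model, Hölder class, uniform norm, wave equation, white noise model.

## 1 Introduction

Adaptive estimation asks for one estimator that is as accurate, on each class of a given family, as the best estimator designed for that class. We consider this problem in sup-norm, for classes that are not nested. Let $d\ge2$. The observation is

$$dY_t=f(t)\,dt+\frac{\sigma}{\sqrt n}\,dW_t,\qquad t\in\Omega=[-1,2]^d,\tag{1}$$

where $W$ is a Brownian sheet and $\sigma>0$ is known. We write $\|g\|=\sup_{[0,1]^d}|g|$, and $\|g\|_q$ for the norm of $L_q(\mathbb R^d)$. Fix $p\ge1$. The risk and the *exponent* of an estimator $\theta=(\theta_n)$ on a class $\mathcal G$ are

$$R_n(\theta,\mathcal G)=\sup_{f\in\mathcal G}\big(\mathbb E_f\|\theta_n-f\|^p\big)^{1/p},\qquad e(\theta,\mathcal G)=\liminf_{n\to\infty}\frac{-\log R_n(\theta,\mathcal G)}{\log n}.$$

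The minimax exponent is $e^*(\mathcal G)=\sup_\theta e(\theta,\mathcal G)$.

Let $\Phi$ be a real radial Schwartz function whose Fourier transform $\hat\Phi$ equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $\Phi_\lambda=\lambda^d\Phi(\lambda\,\cdot)$. For $\beta>0$, the Hölder class is

$$\Sigma(\beta)=\big\{f\in C(\mathbb R^d):\ \|f\|_\infty\le1,\ \ \|f-\Phi_\lambda*f\|_\infty\le\lambda^{-\beta}\ \text{ for all }\lambda\ge1\big\}.$$

This is the unit ball of the Hölder–Zygmund space for one of its usual norms. With the notation

$$\psi_n(\beta,D)=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+D}},$$

its minimax rate is $\psi_n(\beta,d)$.

By a *cone* we mean a closed set $E\subset\mathbb R^d$ that contains a nonzero point and satisfies $tE\subset E$ for every real $t$. It defines the structured class

$$\Sigma_E(\beta)=\{f\in\Sigma(\beta):\ \operatorname{supp}\hat f\subset E\}.$$

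A subspace gives a multi-index model, and the union of the coordinate axes gives the additive model. Bounded solutions of the wave equation have their spectrum in the light cone. More generally, our results cover every weak\*-closed linear constraint that is invariant under translations and dilations (Remark 1). When $\beta<\gamma$ and $E\ne\mathbb R^d$, neither of $\Sigma_E(\beta)$ and $\Sigma(\gamma)$ contains the other.

For $d=1$, Lepski (1992) showed that adaptation to the smoothness costs only a constant factor in sup-norm. Bertin (2005) obtained the same conclusion for finite families of anisotropic Hölder classes, which are not nested. She compared kernel estimators through the convolution of their kernels, following Lepski and Levit (1998); see also Kerkyacharian et al. (2001). Goldenshluger and Lepski (2009) developed this comparison into a general selection rule and obtained sup-norm adaptation in the additive multi-index model. Lepski (2013) treated independence structures in density estimation.

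In these results the absence of nesting does not affect the rate. The proofs use kernels with bounded $L_1$ norms. For instance, the oracle inequality of Goldenshluger and Lepski has the factor $3+2M$, where $M$ is the largest of these norms. It is natural to ask whether this restriction belongs to the method or to the problem, and for which structures the dimension reduction of Stone (1985) can be obtained adaptively in sup-norm.

We answer this question for all cones.

- We attach two dimensions $s(E)\le m(E)$ to a cone. The first gives the minimax exponent on $\Sigma_E(\beta)$. The second governs what remains attainable, at low smoothness, if the estimator must also be optimal on the Hölder classes. Adaptation of the exponents is possible if and only if $s(E)=m(E)$ (Theorems 1 and 2).
- Among semialgebraic cones, only additive multi-index structures satisfy this condition (Theorem 3).
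- For the wave equation, and for a class of similar equations, we determine the price with its logarithmic factors, except on one critical line of parameters (Theorem 4).

Here is an example with $d=3$. The class $\Sigma(1)$ and the class of solutions of the wave equation in $\Sigma(2/3)$ both have minimax rate $(\log n/n)^{1/5}$. Both are convex, symmetric and translation invariant. Yet the minimax rate on their union is $n^{-2/11}$. The reason is that a rough wave can focus at a point and be small elsewhere. Away from the focus, it can then be imitated by a smoother function that does not solve the equation.

For a single linear functional, Cai and Low (2004, 2005) showed that unions of convex classes and adaptation between them are governed by a modulus of continuity between the classes. Our lower bounds use this mechanism. Our estimators combine pairwise linear estimators as in Juditsky and Nemirovski (2020). The new part is the geometric analysis and the classification that results from it. Regression under differential constraints has been studied for the quadratic risk by Doumèche et al. (2024) and Doumèche (2026). Juditsky and Nemirovski (2010) adapt to unknown linear filters, at the rates of unstructured smoothness classes. To our knowledge, a polynomial price in sup-norm has not been shown before for structured Hölder classes of the present kind.

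## 2 Main results

### 2.1 Two dimensions of a cone

Let $S$ be the set of unit vectors of $E$. For $1\le j\le d$, let $N_j(\delta)$ be the least number of $j$-dimensional linear subspaces such that every point of $S$ is within distance $\delta$ of one of them. Define

$$\nu_j=\limsup_{\delta\to0}\frac{\log N_j(\delta)}{\log(1/\delta)},\qquad s(E)=1+\nu_1,\qquad m(E)=\min\{j\ge1:\ \nu_j=0\}.$$

Thus $s(E)$ is the upper box dimension of a bounded part of $E$. The integer $m(E)$ is the least dimension of subspaces of which a subpolynomial number cover $S$ at every small scale. Since $N_1(\delta)\le C\delta^{1-j}N_j(\delta/2)$, we have $1\le s(E)\le m(E)\le d$.

### 2.2 The estimator

A *kernel* is a real $C^1$ function $K$, depending on $n$, supported in the unit ball, and such that $\|\nabla K\|_2$ is bounded by a fixed power of $n$. For $t\in[0,1]^d$, put $Y_K(t)=\int K(t-u)\,dY_u$. Let $\varepsilon_n=(\log n/n)^{1/2}$ and

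$$\mathcal E_\varepsilon(K,\mathcal G)=\sup_{f\in\mathcal G}\|K*f-f\|_\infty+\varepsilon\|K\|_2,\qquad\mathcal E=\mathcal E_{\varepsilon_n}.$$

Given classes $\mathcal G_1,\dots,\mathcal G_l$, target rates $r_1,\dots,r_l$ and one kernel $K_{ij}=K_{ji}$ for each pair, we use

$$\theta_n(t)=\max_{i\le l}\ \min_{j\le l}\ \big\{Y_{K_{ij}}(t)+C_1(r_j-r_i)\big\},\tag{2}$$

where $C_1$ is a large constant. The kernels are constructed in the proofs.

### 2.3 General cones

**Theorem 1.** *For every cone $E$ and every $\beta>0$,*
$$e^*(\Sigma_E(\beta))=\frac{\beta}{2\beta+s(E)}.$$

Call an estimator *Hölder-optimal* if $e(\theta,\Sigma(\gamma))=\gamma/(2\gamma+d)$ for every $\gamma>0$.

**Theorem 2.** *Let $E$ be a cone, and write $s=s(E)$, $m=m(E)$.*

*(i) There is a Hölder-optimal estimator $\theta$ such that $e(\theta,\Sigma_E(\beta))\ge\beta/(2\beta+m)$ for every $\beta>0$. One estimator can achieve this simultaneously for any countable family of cones.*

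*(ii) There are $\beta_0>0$ and $A\ge0$, depending only on $E$, such that every Hölder-optimal estimator satisfies*
$$e(\theta,\Sigma_E(\beta))\le\frac{\beta}{2\beta+m-A\beta},\qquad0<\beta<\beta_0.$$
*If $m=d$, one can take $A=0$.*

*(iii) If $s<m$, there are $0<\beta<\gamma\le1/2$ such that*
$$e^*\big(\Sigma(\gamma)\cup\Sigma_E(\beta)\big)<\min\big\{e^*(\Sigma(\gamma)),\ e^*(\Sigma_E(\beta))\big\}.$$

*Consequently, one estimator attains the minimax exponents on all the classes $\Sigma(\gamma)$ and $\Sigma_E(\beta)$ if and only if $s=m$.*

In particular, adaptation fails whenever $s(E)$ is not an integer.

### 2.4 Semialgebraic cones

**Theorem 3.** *Let $E$ be a semialgebraic cone of dimension $k$. Then $s(E)=k$, and $m(E)$ is the least $j$ such that $E$ lies in a finite union of $j$-dimensional subspaces. Hence the following alternative holds.*

*(i) Suppose $E\subset F_1\cup\dots\cup F_N$, where the $F_j$ are subspaces of dimension $k$. Then every $f\in\Sigma_E(\beta)$ is a sum $f_1+\dots+f_N$, where $f_j$ depends only on the orthogonal projection of the variable on $F_j$. The minimax rate on $\Sigma_E(\beta)$ is $\psi_n(\beta,k)$. For any finite family of such classes, which may include classes $\Sigma(\gamma)$, one estimator attains all the minimax rates.*

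*(ii) Otherwise the conclusion of Theorem 2(iii) holds.*

For example, let the covariate be an $a\times b$ matrix $X$ with $a,b\ge2$, and let $E$ be the cone of matrices of rank at most one. It corresponds to superpositions of functions of bilinear indices $u^\top Xv$. Here $s(E)=a+b-1$, whereas $m(E)=ab=d$. At low smoothness, a Hölder-optimal estimator gains nothing in exponent from this structure.

### 2.5 Exact rates for the wave equation

Let $d\ge3$, let $P$ be a real homogeneous polynomial, and let $E=\{P=0\}$. We assume:

**(W)** The gradient of $P$ does not vanish on $E\setminus\{0\}$, and at some point the hypersurface $E\setminus\{0\}$ has $d-2$ nonzero principal curvatures.

Every nondegenerate indefinite quadratic form satisfies (W). This includes the wave equation and the ultrahyperbolic equations. Put

$$\Sigma^P(\beta)=\{f\in\Sigma(\beta):\ P(\partial)f=0\text{ on }\mathbb R^d\},\qquad\kappa=\frac{d-2}{2},\qquad\beta^*=\kappa d=\frac{d(d-2)}{2},$$

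where the equation holds in the sense of distributions.

**Theorem 4.** *Assume (W). The minimax rate on $\Sigma^P(\beta)$ is $\psi_n(\beta,d-1)$.*

*(i) Suppose that*
$$\beta<\gamma<\min\{\beta+\kappa,\ \beta^*\},\tag{3}$$
*and put $D=d-(\gamma-\beta)/\kappa$. Then*
$$\inf_\theta R_n\big(\theta,\Sigma(\gamma)\cup\Sigma^P(\beta)\big)\asymp n^{-\frac{\beta}{2\beta+D}},\tag{4}$$
*and this exceeds both minimax rates by a power of $n$. If an estimator attains the minimax exponent on one of the two classes, then its risk on the other is at least $c\,\psi_n(\beta,D)$ for large $n$. Conversely, for either choice of class, some estimator has the minimax rate on that class and risk $O(\psi_n(\beta,D))$ on the other.*

*(ii) For all other pairs $(\beta,\gamma)$, except possibly those with $\beta<\gamma=\beta^*$, one estimator attains the minimax rates on both classes.*

If optimality is required on the whole Hölder scale, the dimension gained is either zero or one.

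**Corollary 1.** *Assume (W). Every Hölder-optimal estimator satisfies*
$$e(\theta,\Sigma^P(\beta))=\frac{\beta}{2\beta+d}\qquad\text{for all }\beta<\beta^*.$$
*There is a Hölder-optimal estimator such that*
$$e(\theta,\Sigma^P(\beta))=\frac{\beta}{2\beta+d-1}\qquad\text{for all }\beta\ge\beta^*.$$

The threshold is $3/2$ for waves in the plane and $4$ for waves in three-dimensional space.

### 2.6 Some remarks

1. Let $V$ be a weak\*-closed subspace of $L_\infty(\mathbb R^d)$ that is invariant under translations and dilations and contains a nonconstant function. The frequencies $\xi$ such that $\cos(\xi\cdot x)\in V$ form a cone $E$, and every element of $V$ has its spectrum in $E$ (Rudin, 1962, Section 7.8). Our upper bounds for cones use only this inclusion. In the lower bounds for cones, the structured functions are superpositions of translates of these cosines. So Theorems 1–3 hold with $V\cap\Sigma(\beta)$ in place of $\Sigma_E(\beta)$.

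2. The factor $M$ in the inequality of Goldenshluger and Lepski cannot be replaced by a subpolynomial factor, even for two convolution kernels and an arbitrary estimator. In the example of Section 1, there are kernels $K_1,K_2$ with $\min_i\mathcal E(K_i,\{f\})=O((\log n/n)^{1/5})$ uniformly on the union, while (4) gives $n^{-2/11}$.

3. There is no such price for the $L_2$ loss, where two estimators can be aggregated at a parametric cost (Nemirovski, 2000).

4. The anisotropic classes of Bertin (2005) admit smooth nonnegative kernels attaining their minimax rates. By Lemma 2 below, countably many of them can be added to the family in Theorem 2(i), and finitely many in Theorem 3(i).

5. Theorem 3 resembles the description of the closed ideals of $L_1(\mathbb R^d)$ having a bounded approximate identity (Liu et al., 1973). That qualitative result is not used here.

6. For general cones our statements concern exponents, so the lower bounds may hold only along a subsequence of $n$. We do not determine exact constants. On the line $\beta<\gamma=\beta^*$, the proof of Lemma 6 shows that the loss is at most a factor $\log n$; we do not determine it exactly.

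## 3 Some preliminary results

The letters $C$ and $c$ denote positive constants that do not depend on $n$, $\lambda$ or $\delta$, and $n$ is large. The Dirac mass at the origin is $\delta_0$. We use three elementary facts.

- **(H1)** If $V$ and its derivatives up to some order $k>\beta$ are bounded by $C$, then $c\lambda^{-\beta}V(\lambda\,\cdot)\in\Sigma(\beta)$ for all $\lambda\ge1$ and small $c$. Indeed, the moments of $\Phi$ vanish, so convolution with $\Phi_\mu$ changes $V(\lambda\,\cdot)$ by $O(\min\{1,(\lambda/\mu)^k\})$.
- **(H2)** If $|g|\le\ell$, $g$ is $\Lambda$-Lipschitz and $\gamma\le1$, then $\|g-\Phi_\mu*g\|_\infty\le C\min\{\ell,\Lambda/\mu\}\le C\ell^{1-\gamma}\Lambda^\gamma\mu^{-\gamma}$.
- **(H3)** If $\hat\Psi$ is supported in $\{|\xi|\ge\lambda/2\}$ and $\lambda\ge8$, then $\|\Psi*f\|_\infty\le C\|\Psi\|_1\lambda^{-\gamma}$ on $\Sigma(\gamma)$. This follows from $\Psi*\Phi_{\lambda/8}=0$.

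Call a real function $K$ *localized* if $\|K\|_2$ and the radius of its spectrum are bounded by a fixed power of $n$, and $\int_{|x|\ge1/4}|K|=O(1/n)$. Multiplying it by a fixed smooth cutoff gives a kernel supported in the ball of radius $1/2$. This does not increase $\|K\|_1$ or $\|K\|_2$, and it changes the bias on $\Sigma(\beta)$ by $O(1/n)$. We therefore use localized functions as kernels without further comment.

**Proposition 1.** *Let $l$ be fixed and $\varepsilon_n\le r_i\le1$. Suppose that $\mathcal E(K_{ij},\mathcal G_i\cup\mathcal G_j)\le C_0(r_i+r_j)$ for all $i,j\le l$. If $C_1$ is large enough, the estimator (2) satisfies $R_n(\theta,\mathcal G_i)\le Cr_i$ for every $i$.*

**Lemma 1.** *Let $(\mathcal G_i)$ be a countable family and let $0<e_i<1/2$. Suppose that for all $i,j$ and $\eta>0$ there is a kernel with $\mathcal E(K,\mathcal G_i\cup\mathcal G_j)\le n^{-\min(e_i,e_j)+\eta}$ for large $n$. Then some estimator satisfies $e(\theta,\mathcal G_i)\ge e_i$ for all $i$.*

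The next lemma is the convolution argument behind Lemma 3 of Bertin (2005) and Lemma 1 of Goldenshluger and Lepski (2009).

**Lemma 2.** *Let $K,K'$ be kernels supported in the ball of radius $1/2$. Then $K''=K+K'-K*K'$ is a kernel, and*
$$\mathcal E(K'',\mathcal G\cup\mathcal G')\le(1+\|K'\|_1)\,\mathcal E(K,\mathcal G)+(1+\|K\|_1)\,\mathcal E(K',\mathcal G').$$

The following is a version of the constrained risk inequality of Brown and Low (1996).

**Lemma 3.** *Let $|f(0)-g(0)|\ge H$ and $v^2=n\sigma^{-2}\int_\Omega(f-g)^2$. With $c_p=4^{-1/p}/2$, every estimator satisfies*
$$R_n(\theta,\{f\})\ge c_pHe^{-v^2/p}\qquad\text{or}\qquad R_n(\theta,\{g\})\ge c_pH.$$

The next proposition gives a kernel whose $L_1$ norm is polynomial in the number of subspaces. Inclusion–exclusion would only give an exponential bound.

**Proposition 2.** *Let $E$ be a cone, $1\le j\le d$, $0<\eta<1$, $\lambda\ge1$ and $N=N_j(1/\lambda)$. There is a real function $K$, with spectrum in $\{|\xi|\le2\lambda\}$, such that $K*f=\Phi_\lambda*f$ for every bounded $f$ with spectrum in $E$, and*
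$$\|K\|_2^2\le CN\lambda^{j+d\eta},\qquad\|K\|_1\le CN^{d(d+1)}\lambda^\eta,\qquad\int_{|x|\ge1/4}|K|\le C_A\lambda^{-A}\quad\text{for every }A>0.$$

Fix an even smooth probability density $\varrho$ supported in $\{1\le|a|\le2\}$, and let $\phi(y)=\int e^{iay}\varrho(a)\,da$. Then $\phi$ is a real even Schwartz function with $|\phi|\le\phi(0)=1$. For $\omega_1,\dots,\omega_M\in S$, define

$$g_\lambda(x)=\frac1M\sum_{j=1}^M\phi(\lambda\,\omega_j\cdot x).\tag{5}$$

By (H1), $c\lambda^{-\beta}g_\lambda\in\Sigma_E(\beta)$, with $c$ independent of $M$ and of the directions. If $E=\{P=0\}$ with $P$ homogeneous, then also $P(\partial)g_\lambda=0$.

**Proposition 3.** *(i) For $\lambda\ge2$, the directions in (5) can be chosen so that*
$$\int_{[-2,2]^d}g_\lambda^2\le\frac{C}{\lambda N_1(1/\lambda)}.$$
*(ii) If $N_1(\delta)\ge c\delta^{1-k}$ for all small $\delta$, where $k\ge1$, then the minimax risk on $\Sigma_E(\beta)$ is at least $c\,\psi_n(\beta,k)$. If $E=\{P=0\}$, the same holds on $\Sigma^P(\beta)$.*

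These statements are proved in Section 8.

## 4 Proof of Theorem 1

Write $s=s(E)$. Apply Proposition 2 with $j=1$ and $\lambda=n^{1/(2\beta+s)}$. Since $N_1(1/\lambda)\le\lambda^{s-1+o(1)}$, we obtain a kernel with
$$\mathcal E(K,\Sigma_E(\beta))\le n^{-\frac{\beta}{2\beta+s}+C\eta}.$$
As $\eta$ is arbitrary, Lemma 1 gives an estimator with exponent at least $\beta/(2\beta+s)$.

Conversely, let $0<\eta<1$. Along a sequence $\lambda\to\infty$ we have $N_1(1/\lambda)\ge\lambda^{s-1-\eta}$. Take $n=\lfloor\lambda^{2\beta+s-\eta}\rfloor$, and apply Lemma 3 to the functions $c\lambda^{-\beta}g_\lambda$ and $0$. By Proposition 3(i), $v^2$ is bounded. Every estimator therefore has risk at least $c\lambda^{-\beta}$ along this sequence, so its exponent is at most $\beta/(2\beta+s-\eta)$. Let $\eta\to0$. ∎

## 5 Proof of Theorem 2

**• Proof of (i).** Add $\mathbb R^d$ to the family of cones. Consider a cone $E$ of the family and a rational $\beta>0$. Apply Proposition 2 with $j=m=m(E)$ and $\lambda=n^{1/(2\beta+m)}$. Now $N=\lambda^{o(1)}$, so that
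$$\mathcal E(K,\Sigma_E(\beta))\le n^{-\frac{\beta}{2\beta+m}+C\eta},\qquad\|K\|_1\le n^{C\eta}.$$
By Lemma 2, every pair of these countably many classes satisfies the assumption of Lemma 1. This gives the assertion for rational $\beta$. It extends to all $\beta$ because the classes decrease with $\beta$.

**• The lower bound on a union.** Parts (ii) and (iii) follow from the next statement.

**Proposition 4.** *Let $m=m(E)\ge2$. There is $c_0>0$, depending only on $E$, with the following property. If $0<\beta<\gamma\le1/2$ and $D=m-c_0(\gamma-\beta)>0$, then*
$$e^*\big(\Sigma(\gamma)\cup\Sigma_E(\beta)\big)\le\frac{\beta}{2\beta+D}.$$

*Proof.* Fix $0<\eta<\nu_{m-1}$, and let $\delta\to0$ along a sequence on which $N_{m-1}(\delta)>\delta^{-\eta}$. Put $M=\lfloor\delta^{-\eta/(m-1)}\rfloor$.

Choose $\omega_1,\dots,\omega_M\in S$ successively, so that each is at distance more than $\delta$ from the span of any $m-1$ or fewer of its predecessors. This is possible because, at each step, these spans lie in at most $M^{m-1}<N_{m-1}(\delta)$ subspaces of dimension $m-1$. Any $m$ of the chosen vectors span a parallelepiped of $m$-dimensional volume at least $\delta^{m-1}$.

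Define $\lambda$ by $M=\lambda^{2(\gamma-\beta)}$. With $g_\lambda$ given by (5), set
$$H=c\lambda^{-\beta},\qquad f=Hg_\lambda,\qquad\ell=\frac{mH}{M},\qquad g=\max\{-\ell,\min\{\ell,f\}\}.$$
Then $f\in\Sigma_E(\beta)$. The function $g$ is bounded by $\ell$ and is $CH\lambda$-Lipschitz. Since $\gamma\le1/2$,
$$\ell^{1-\gamma}(CH\lambda)^\gamma\le CH\lambda^\gamma M^{-1/2}=Cc.$$
By (H2), $g\in\Sigma(\gamma)$ if $c$ is small. Also $f(0)-g(0)\ge H/2$ as soon as $M\ge2m$.

We now bound the set on which $f\ne g$. Choose $C_\phi$ such that $|\phi(y)|\le C_\phi/|y|$, and consider the slabs
$$T_j=\{x:\ |\omega_j\cdot x|\le C_\phi M/\lambda\}.$$
Outside $T_j$, we have $|\phi(\lambda\,\omega_j\cdot x)|\le1/M$. If $x$ belongs to at most $m-1$ slabs, then
$$|f(x)|\le H\Big(\frac{m-1}{M}+\frac1M\Big)=\ell,$$
and so $f(x)=g(x)$.

The intersection of $\Omega$ with $m$ given slabs has volume at most $C(M/\lambda)^m\delta^{1-m}$. There are at most $M^m$ such intersections, and $\delta^{-1}\le(2M)^{(m-1)/\eta}$. Hence
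$$\int_\Omega(f-g)^2\le CH^2\lambda^{-m}M^{2m+(m-1)^2/\eta}\le C\lambda^{-2\beta-D},$$
where $c_0=4m+2(m-1)^2/\eta$. Apply Lemma 3 with $n=\lfloor\lambda^{2\beta+D}\rfloor$. Along this sequence, every estimator has risk at least $c\lambda^{-\beta}$ on the union. ∎

**• Proof of (ii) and (iii).** If $m=1$, then $s=1$, part (ii) follows from Theorem 1, and part (iii) is empty. Let $m\ge2$.

The exponent of an estimator on a union is the smaller of its two exponents. Moreover,
$$\frac{\gamma}{2\gamma+d}>\frac{\beta}{2\beta+D}\quad\Longleftrightarrow\quad\gamma D>\beta d.$$
When this inequality holds, Proposition 4 forces every Hölder-optimal estimator to have exponent at most $\beta/(2\beta+D)$ on $\Sigma_E(\beta)$.

Take $\gamma=2d\beta$, so that $D=m-A\beta$ with $A=(2d-1)c_0$. For small $\beta$ we have $\gamma\le1/2$ and $D\ge1$, whence $\gamma D>\beta d$. This proves the inequality in (ii). If $s<m$, then also $D>s$ for small $\beta$, and Theorem 1 gives (iii).

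Finally, let $m=d$. Then $\gamma D-\beta d=(\gamma-\beta)(d-c_0\gamma)$. For $\beta<\min\{1/2,d/c_0\}$ we may let $\gamma\downarrow\beta$. Then $D\to d$, which gives $A=0$. ∎

## 6 Proof of Theorem 3

**• The two dimensions.** The set $S$ is compact and semialgebraic, of dimension $k-1$. Its covering numbers are therefore of order $\delta^{1-k}$ (Yomdin and Comte, 2004, Chapter 5). Thus $N_1(\delta)\asymp\delta^{1-k}$ and $s(E)=k$.

Let $\mu$ be the least $j$ such that $E$ lies in finitely many $j$-dimensional subspaces. Clearly $m(E)\le\mu$. To prove equality, we may assume $\mu\ge2$.

The set $S$ is a finite union of analytic images of open cubes (Bochnak et al., 1998, Proposition 2.9.10). One of these images contains $\mu$ linearly independent points. Join their preimages by a polygonal line in the cube, and approximate it by a polynomial curve. This gives an analytic curve $z(t)$ in $S$ whose span has dimension at least $\mu$.

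Linearly independent analytic functions have a Wronskian that is not identically zero. Hence, for some $t_0$, the vectors $z(t_0),z'(t_0),\dots,z^{(\mu-1)}(t_0)$ span a space $F$ of dimension $\mu$. By continuity there are an interval $I$ around $t_0$ and $c>0$ with the following property: for every unit vector $w\in F$, there is $j\le\mu-1$ such that $|w\cdot z^{(j)}|\ge c$ throughout $I$.

Every subspace $G$ of dimension $\mu-1$ is orthogonal to some unit $w\in F$. We use the sublevel estimate of Carbery et al. (1999): if $j\ge1$ and $|h^{(j)}|\ge1$ on an interval, then $\{|h|\le\delta\}$ has measure at most $C_j\delta^{1/j}$ there. For small $\delta$, it gives
$$\big|\{t\in I:\ \operatorname{dist}(z(t),G)\le\delta\}\big|\le C\delta^{1/(\mu-1)},$$
uniformly in $G$. Thus $N_{\mu-1}(\delta)\ge c\delta^{-1/(\mu-1)}$, and $m(E)=\mu$. Part (ii) now follows from Theorem 2.

**• Proof of (i).** Let $\pi_j$ be the orthogonal projection on $F_j^\perp$. Let $V_j^R$ be the measure on $F_j^\perp$ with Fourier transform $\hat\Phi(R\pi_j\xi)$. Its total variation does not depend on $R$. In what follows, products of measures are convolutions.

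The multiplier $\prod_j(1-\hat V_j^R)$ is smooth, has bounded derivatives and vanishes on a neighbourhood of $E$. So every $f\in\Sigma_E(\beta)$ satisfies
$$f=\sum_{j=1}^Nf_j^R,\qquad f_j^R=V_j^R*\prod_{i<j}(\delta_0-V_i^R)*f.$$
The functions $f_j^R$ belong to a fixed multiple of $\Sigma(\beta)$. For $y\in F_j^\perp$ they satisfy $\|f_j^R(\cdot+y)-f_j^R\|_\infty\le C|y|/R$. By the Arzelà–Ascoli theorem, they converge locally uniformly along a sequence $R\to\infty$. The limits give $f=\sum_jf_j$, with $f_j$ invariant under translations by $F_j^\perp$.

Let $Q_j$ be a probability measure with a smooth density on $F_j^\perp$, supported in the ball of radius $1/(8N)$. If $k=d$, take $Q_j=\delta_0$. Put
$$T=\delta_0-\prod_j(\delta_0-Q_j),\qquad K=T*\Phi_\lambda.$$
Since $Q_j*f_j=f_j$, we have $T*f=f$. Hence the bias of $K$ on $\Sigma_E(\beta)$ is at most $\lambda^{-\beta}$. Moreover $\|K\|_1\le C$. From $|\hat T|\le C\sum_j|\hat Q_j|$ we get
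$$\|K\|_2^2\le C\sum_j\int_{|\xi|\le2\lambda}|\hat Q_j|^2\le C\lambda^k.$$
For $\lambda=\varepsilon_n^{-2/(2\beta+k)}$, the function $K$ is localized and $\mathcal E(K,\Sigma_E(\beta))\le C\psi_n(\beta,k)$.

Lemma 2 and Proposition 1 give an estimator attaining these rates on any finite family of such classes. Proposition 3(ii) shows that they are the minimax rates. ∎

## 7 Proof of Theorem 4 and Corollary 1

Let $\zeta_0\in E\setminus\{0\}$. Choose orthonormal frequency coordinates $\zeta=(\tau,\xi)\in\mathbb R\times\mathbb R^{d-1}$ with the $\tau$-axis along $\nabla P(\zeta_0)$, and let $x=(t,y)$ be the dual coordinates. By Euler's identity, $\zeta_0=(0,\xi_0)$ with $\xi_0\ne0$. Near $\zeta_0$, the cone is a graph $\tau=h(\xi)$. We may take $h$ real, smooth on $\mathbb R^{d-1}\setminus\{0\}$ and homogeneous of degree one.

For $a\in C_c^\infty(\mathbb R^{d-1}\setminus\{0\})$, put
$$I_t(y)=\int e^{i(y\cdot\xi+th(\xi))}a(\xi)\,d\xi.$$
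The following estimates are classical.

**Lemma 4.** *(i) $\|I_t\|_{L_1(\mathbb R^{d-1})}\le C(1+|t|)^\kappa$.*

*(ii) For every $A$, $|I_t(y)|\le C_A|y|^{-A}$ when $|y|\ge C(1+|t|)$.*

*(iii) If the Hessian of $h$ has rank $d-2$ on the support of $a$, then $|I_t(y)|\le C(1+|t|)^{-\kappa}$.*

Let $\Delta_\lambda=\Phi_\lambda-\Phi_{\lambda/2}$. The next lemma describes a trade-off: averaging a solution over a longer time reduces the variance and increases the $L_1$ norm of the kernel.

**Lemma 5.** *There is $c_1>0$ such that, for $1\le u\le c_1\lambda$, there is a real function $\Psi_{\lambda,u}$ with spectrum in $\{\lambda/2\le|\zeta|\le2\lambda\}$ and the following properties. For every bounded solution $f$ of $P(\partial)f=0$, we have $\Psi_{\lambda,u}*f=\Delta_\lambda*f$. Moreover,*
$$\|\Psi_{\lambda,u}\|_2^2\le\frac{C\lambda^d}{u},\qquad\|\Psi_{\lambda,u}\|_1\le Cu^\kappa,\qquad\int_{|x|\ge1/4}|\Psi_{\lambda,u}|\le C_A\lambda^{-A}\quad\text{for every }A.$$

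**Lemma 6.** *Let $n^{-1/2}\le\varepsilon\le\varepsilon_n$, and write $r_\varepsilon(\beta,D)=\varepsilon^{2\beta/(2\beta+D)}$.*

*(i) There is a kernel with $\mathcal E_\varepsilon(K,\Sigma^P(\beta))\le Cr_\varepsilon(\beta,d-1)$.*

*(ii) There is a kernel with $\mathcal E_\varepsilon(K,\Sigma(\gamma)\cup\Sigma^P(\beta))\le Cr$. Here $r=r_\varepsilon(\beta,D)$ under (3), and $r=\max\{r_\varepsilon(\gamma,d),r_\varepsilon(\beta,d-1)\}$ for the pairs in Theorem 4(ii).*

**• The rates on each class.** Since $E\setminus\{0\}$ is a hypersurface, $N_1(\delta)\ge c\delta^{2-d}$. Lemma 6(i) and Propositions 1 and 3(ii) give the minimax rate on $\Sigma^P(\beta)$. On $\Sigma(\gamma)$, the rate $\psi_n(\gamma,d)$ is attained by a kernel $\Phi_\lambda$.

Under (3), we have
$$D>d-1,\qquad\gamma D-\beta d=(\gamma-\beta)(d-\gamma/\kappa)>0.\tag{6}$$
So $\beta/(2\beta+D)$ is strictly smaller than both minimax exponents.

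**• The adaptive upper bounds.** Apply Proposition 1 to $\mathcal G_1=\Sigma(\gamma)$ and $\mathcal G_2=\Sigma^P(\beta)$, with $K_{12}$ from Lemma 6(ii) and $\varepsilon=\varepsilon_n$. Taking the minimax rates as targets proves Theorem 4(ii). Under (3), take
$$(r_1,r_2)=\big(\psi_n(\gamma,d),\ \psi_n(\beta,D)\big)\qquad\text{or}\qquad(r_1,r_2)=\big(\psi_n(\beta,D),\ \psi_n(\beta,d-1)\big).$$
This proves the last assertion of Theorem 4(i).

**• The upper bound in (4).** We remove the logarithm by comparing two estimators at a single point, as in the Scheffé test (Devroye and Lugosi, 2001).

Adding and subtracting an independent noise gives two independent observations $Y',Y''$ of the form (1), with $\sigma$ replaced by $\sqrt2\sigma$. From $Y'$, compute kernel estimators $\theta^1,\theta^2$ attaining the minimax rates on $\mathcal G_1,\mathcal G_2$. Let $x^*$ be a measurable maximizer of $|\theta^1-\theta^2|$ on $[0,1]^d$. Put $X=Y''_K(x^*)$, where $K$ is given by Lemma 6(ii) with $\varepsilon=n^{-1/2}$. Let $\theta$ be whichever of $\theta^1,\theta^2$ is closer to $X$ at $x^*$.

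Let $f\in\mathcal G_i$. If $\theta\ne\theta^i$, then $\|\theta^1-\theta^2\|\le2|\theta^i(x^*)-X|$. In all cases,
$$\|\theta-f\|\le3\|\theta^i-f\|+2|X-f(x^*)|.$$
Given $Y'$, the variable $X-f(x^*)$ is Gaussian, with mean and standard deviation $O(n^{-\beta/(2\beta+D)})$. By (6), the risk of $\theta^i$ is of smaller order. This proves the upper bound. Since $p\ge1$, averaging over the auxiliary noise gives a nonrandomized estimator with no larger risk.

**• The lower bounds.** Work near the point given by (W). Choose $a\ge0$ with integral one, supported where the graph of $h$ lies in $E$ and the Hessian of $h$ has rank $d-2$. Put $U(t,y)=\operatorname{Re}I_t(y)$.

Then $P(\partial)U=0$ and $U(0)=1$. By Lemma 4(iii), $U$ and each of its derivatives are $O((1+|t|)^{-\kappa})$. By Plancherel's identity, $\int U(t,y)^2\,dy\le C$ for all $t$.

Let $\chi_1\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$. For $\lambda\ge1$, set
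$$u=\lambda^{(\gamma-\beta)/\kappa},\qquad V(t,y)=\big(1-\chi_1(t/u)\big)U(t,y).$$
The function $u^\kappa V$ and each of its derivatives are bounded uniformly in $u$. Consider
$$f=c\lambda^{-\beta}U(\lambda\,\cdot),\qquad g=c\lambda^{-\beta}V(\lambda\,\cdot)=c\lambda^{-\gamma}(u^\kappa V)(\lambda\,\cdot).$$
By (H1), $f\in\Sigma^P(\beta)$ and $g\in\Sigma(\gamma)$ for small $c$. Furthermore,
$$f(0)-g(0)=c\lambda^{-\beta},\qquad\|f-g\|_2^2\le Cc^2\lambda^{-2\beta-d}u=Cc^2\lambda^{-2\beta-D}.$$
Taking $\lambda=n^{1/(2\beta+D)}$ in Lemma 3 proves the lower bound in (4).

Now suppose that $\theta$ attains the minimax exponent on one of the classes. By (6), its risk there is at most $n^{-2\eta}\psi_n(\beta,D)$ for some $\eta>0$ and large $n$. Take $\lambda=\varepsilon_n^{-2/(2\beta+D)}$, so that $v^2\le Cc^2\log n$. Choose $c$ so small that $e^{-v^2/p}\ge n^{-\eta}$. Apply Lemma 3, exchanging $f$ and $g$ if necessary. Its first alternative is impossible for large $n$, so the risk on the other class is at least a constant times $\psi_n(\beta,D)$. This completes the proof of Theorem 4. ∎

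**• Proof of Corollary 1.** Let $\beta<\beta^*$ and let $\theta$ be Hölder-optimal. For $\gamma$ slightly larger than $\beta$, Theorem 4(i) gives $e(\theta,\Sigma^P(\beta))\le\beta/(2\beta+D)$. As $\gamma\downarrow\beta$, we have $D\to d$. The reverse inequality follows from $\Sigma^P(\beta)\subset\Sigma(\beta)$.

For the second assertion, apply Lemma 1 to the classes $\Sigma(\gamma)$ with $\gamma$ rational and $\Sigma^P(\beta)$ with $\beta\ge\beta^*$ rational. Two classes of the same type are nested, and we use the kernel of the larger one. Every mixed pair falls under Theorem 4(ii), so Lemma 6 provides its kernel. The number $\beta^*$ is rational, and monotonicity extends the result to all real parameters. ∎

## 8 Proofs of the lemmas and propositions

### Proof of Proposition 1

We may assume $C_0\ge1$. Fix $i,j$ and $f\in\mathcal G_i$, and put $w=C_0(r_i+r_j)/\varepsilon_n\ge1$.

The centred Gaussian process $Z=Y_{K_{ij}}-K_{ij}*f$ has variance at most $\sigma^2w^2/n$. The standard deviation of $Z(t)-Z(t')$ is at most $|t-t'|$ times a fixed power of $n$. Dudley's entropy bound and the Gaussian concentration inequality (Giné and Nickl, 2016, Chapter 2) give
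$$\mathbb P\big(\|Z\|>Cw\varepsilon_n+x\big)\le\exp\Big(-\frac{nx^2}{2\sigma^2w^2}\Big),\qquad x>0.$$
Since $w\varepsilon_n\le2C_0$, for large $C_1$ the variable
$$\Xi_{ij}=\big(\|Y_{K_{ij}}-f\|-C_1(r_i+r_j)\big)_+$$
satisfies $\mathbb E_f\Xi_{ij}^p\le Cn^{-p}$.

In (2), choose the index $i$ in the maximum to get a lower bound, and choose it in the minimum to get an upper bound. We obtain
$$\theta_n\ge\min_j\{Y_{K_{ij}}+C_1(r_j-r_i)\}\ge f-2C_1r_i-\max_j\Xi_{ij},$$
$$\theta_n\le\max_j\{Y_{K_{ij}}+C_1(r_i-r_j)\}\le f+2C_1r_i+\max_j\Xi_{ij}.$$
The proposition follows. ∎

### Proof of Lemmas 1, 2 and 3

For Lemma 1, choose $\eta_l\downarrow0$ with $\eta_l\le\min_{i\le l}e_i$. Apply Proposition 1 to the first $l$ classes, with $r_i=n^{-e_i+\eta_l}$. The resulting estimator has risk at most $n^{-e_i+2\eta_l}$ on each of them for $n\ge n_l$. Take $(n_l)$ strictly increasing, and use this estimator when $n_l\le n<n_{l+1}$.

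For Lemma 2, note that $\delta_0-K''=(\delta_0-K)*(\delta_0-K')$. Young's inequality and the commutativity of convolution bound the bias on each class. They also give $\|K''\|_2\le(1+\|K'\|_1)\|K\|_2+\|K'\|_2$. The gradient is bounded in the same way, using $\|K'\|_1\le C\|\nabla K'\|_2$.

For Lemma 3, let $B=\{|\theta_n(0)-f(0)|\ge H/2\}$. If the first alternative fails, Markov's inequality gives $\mathbb P_f(B)\le e^{-v^2}/4$. Since $\mathbb E_f(d\mathbb P_g/d\mathbb P_f)^2=e^{v^2}$, the Cauchy–Schwarz inequality gives $\mathbb P_g(B)\le1/2$. Outside $B$ we have $|\theta_n(0)-g(0)|\ge H/2$, which yields the second alternative. ∎

### Proof of Proposition 2

Put $w=\lambda^\eta$, and let $F_1,\dots,F_N$ be subspaces realizing $N_j(1/\lambda)$. For each $i$, take a box centred at the origin with half-sides $4\lambda$ along an orthonormal basis of $F_i$, and $4w$ along an orthonormal basis of $F_i^\perp$. Let $O$ be the union of these boxes.

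Every point of $E\cap\{|\xi|\le2\lambda\}$ is within distance $2$ of some $F_i$. So $O$ contains the $2w$-neighbourhood of this set. Also $|O|\le CN\lambda^jw^{d-j}$, and $O$ lies in a ball of radius $C\lambda$.

Fix a real even Schwartz function $\vartheta$ with $\vartheta(0)=1$ and spectrum in the unit ball. Let $\check{\mathbf 1}_O$ be the inverse Fourier transform of the indicator of $O$, and define
$$G=\vartheta(w\,\cdot)\,\check{\mathbf 1}_O,\qquad K=\Phi_\lambda*G.$$
The function $\hat G$ is smooth, compactly supported and equal to $1$ on the $w$-neighbourhood of $E\cap\{|\xi|\le2\lambda\}$. This proves the identity $K*f=\Phi_\lambda*f$.

Plancherel's identity gives $\|K\|_2^2\le C|O|$. The tail estimate follows from $|G(x)|\le C\lambda^d|\vartheta(wx)|$ and the rapid decay of $\vartheta$ and $\Phi$.

It remains to bound $\|G\|_1$. The at most $2dN$ hyperplanes containing the faces of the boxes cut $O$ into convex polytopes. These have at most $(2dN)^d$ vertices in total. Triangulate each polytope using its own vertices. Up to a null set, $O$ is then a disjoint union of at most $(2dN)^{d(d+1)}$ simplices.

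For any simplex $T$ and $1<q<2$, an affine change of variables gives
$$\|\check{\mathbf 1}_T\|_q=C_q|T|^{1-1/q}.$$
The constant $C_q$ is finite. Indeed, the indicator of a fixed simplex is the product of a smooth compactly supported function and $d+1$ indicators of half-spaces, and these are $L_q$ multipliers by the theorem of M. Riesz.

Choose $q$ with $d(1-1/q)=\eta$, and let $q'$ be its conjugate exponent. Hölder's inequality gives
$$\|G\|_1\le\|\vartheta(w\,\cdot)\|_{q'}\,\|\check{\mathbf 1}_O\|_q\le CN^{d(d+1)}\lambda^\eta.\qquad∎$$

### Proof of Proposition 3

(i) Take a maximal family $\omega_1,\dots,\omega_M\in S$ such that $|\omega_i\pm\omega_j|\ge1/\lambda$ for $i\ne j$. By maximality, $M\ge N_1(1/\lambda)$.

Let $\chi=4\vartheta^2(\cdot/R)$, with $R$ so large that $\chi\ge1$ on $[-2,2]^d$ and $\hat\chi$ is supported in the unit ball. Then
$$\int\chi g_\lambda^2=\frac1{M^2}\sum_{i,j}\iint\varrho(a)\varrho(b)\,\hat\chi\big(\lambda(a\omega_i-b\omega_j)\big)\,da\,db.$$
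The integrand vanishes unless $\big||a|-|b|\big|\le1/\lambda$ and $|\omega_i\pm\omega_j|\le2/\lambda$ for one of the signs. For each $i$, only a bounded number of indices $j$ satisfy the second condition. The sum is therefore at most $C/(M\lambda)$.

(ii) Take $\lambda=\varepsilon_n^{-2/(2\beta+k)}$. By (i), the set $\{x\in[-1,1]^d:|g_\lambda(x)|>1/2\}$ has measure at most $C\lambda^{-k}$. Since $g_\lambda$ is even, we can choose successively $J\ge c\lambda^k$ points $x_i\in[0,1]^d$ such that $|g_\lambda(x_i-x_j)|\le1/2$ for $i\ne j$.

The functions $f_0=0$ and $f_i=c'\lambda^{-\beta}g_\lambda(\cdot-x_i)$ belong to the class for small $c'$. Their mutual distances in $\|\cdot\|$ are at least $c'\lambda^{-\beta}/2$. The Kullback divergence between $\mathbb P_{f_i}$ and $\mathbb P_{f_0}$ is at most
$$Cc'^2n\lambda^{-2\beta-k}=Cc'^2\log n\le\tfrac1{10}\log J,$$
if $c'$ is small enough. Theorem 2.5 of Tsybakov (2009) gives a risk of at least $c\lambda^{-\beta}=c\,\psi_n(\beta,k)$. ∎

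### Proof of Lemma 4

Part (ii) follows by integration by parts. Part (iii) is the stationary phase bound for a hypersurface with $d-2$ nonzero principal curvatures (Stein, 1993, Chapter VIII).

Part (i) is the estimate of Seeger et al. (1991), whose argument we recall. The case $|t|\le1$ is immediate. For $|t|>1$, split $a$ by a smooth partition of unity into $O(|t|^{(d-2)/2})$ pieces, supported in sectors of aperture $|t|^{-1/2}$. In a sector with axis $\omega$, stretch the transverse variables by $|t|^{1/2}$. By homogeneity, the amplitude and the function $t(h(\xi)-\nabla h(\omega)\cdot\xi)$ then have bounded derivatives of every order. The $L_1$ norm of an inverse Fourier transform is unchanged by linear changes of variables and by linear phases. So each piece contributes $O(1)$. ∎

### Proof of Lemma 5

By a partition of unity, write $\hat\Delta_1=a_0+\sum_{j=1}^Ja_j$. All these functions are smooth and supported in $\{1/2\le|\zeta|\le2\}$. The function $a_0$ vanishes on $E$. For $j\ge1$, the function $a_j$ is supported in a small ball on which $E$ is a graph $\tau=h_j(\xi)$ and $\xi\ne0$, in the coordinates attached to that ball.

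Fix $\chi\in C_c^\infty(-1,1)$ with integral one. Define $\Psi_u$ as the real part of the inverse Fourier transform of
$$\sum_{j=1}^Ja_j(\zeta)\,\hat\chi\big(u(\tau-h_j(\xi))\big),$$
and put $\Psi_{\lambda,u}=\lambda^d\Psi_u(\lambda\,\cdot)$.

The function $\hat\Delta_1-\hat\Psi_u$ is smooth, compactly supported away from the origin, and zero on $E$. Since $\nabla P\ne0$ on $E\setminus\{0\}$, it is the product of $P$ and a function in $C_c^\infty$. As $P$ is homogeneous, $\Delta_\lambda-\Psi_{\lambda,u}$ is the image of a Schwartz function under $P(\partial)$. It therefore annihilates bounded solutions.

Integration in $\tau$ gives $\|\Psi_u\|_2^2\le C/u$.

Finally, form $I_t$ with the phase $h_j$ and an amplitude equal to $1$ on the projection of the support of $a_j$. The inverse Fourier transform of the $j$th term is the convolution of the fixed Schwartz function $\check a_j$ with
$$(2\pi)^{1-d}u^{-1}\chi(t/u)I_t(y).$$
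Lemma 4(i) gives $\|\Psi_u\|_1\le Cu^\kappa$. If $u\le c_1\lambda$ with $c_1$ small, Lemma 4(ii) shows that the mass of $|\Psi_u|$ outside the ball of radius $\lambda/4$ is $O(\lambda^{-A})$ for every $A$. Rescaling completes the proof. ∎

### Proof of Lemma 6

We use
$$K=\Phi_{\lambda_0}+\sum_\lambda\Psi_{\lambda,u(\lambda)},$$
where $\lambda$ runs over the numbers $2^j\lambda_0$, $j\ge1$, that do not exceed $\lambda_1$. Both $\lambda_0$ and $\lambda_1$ will lie between fixed positive powers of $n$, so $K$ is localized. On $\Sigma^P(\beta)$ the sum telescopes, and the bias is at most $C\lambda_1^{-\beta}$.

(i) Take $\lambda_1=\varepsilon^{-2/(2\beta+d-1)}$, $\lambda_0=\lambda_1^{1/2}$ and $u(\lambda)=c_1\lambda$. Then $\|K\|_2\le C\lambda_1^{(d-1)/2}$, which gives the result.

(ii) In both cases, $r$ is at least as large as $r_\varepsilon(\gamma,d)$ and $r_\varepsilon(\beta,d-1)$; under (3) this follows from (6). Take
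$$\lambda_0=\varepsilon^{-\frac2{2\gamma+d}},\qquad\lambda_1=r^{-1/\beta},\qquad u(\lambda)=\min\Big\{c_1\lambda,\ (\lambda/\lambda_0)^{\frac{2\gamma+d}{d-1}}\Big\}.$$
By (H3) and Lemma 5,
$$\mathcal E_\varepsilon\big(K,\Sigma(\gamma)\cup\Sigma^P(\beta)\big)\le Cr+C\sum_\lambda\Big(\lambda^{-\gamma}u(\lambda)^\kappa+\varepsilon\lambda^{d/2}u(\lambda)^{-1/2}\Big).$$
When $u(\lambda)$ is the second term of the minimum, both terms in the bracket equal
$$L(\lambda)=\lambda_0^{-\gamma}(\lambda/\lambda_0)^{\frac{\beta^*-\gamma}{d-1}}=\big(\lambda^{-\gamma}\big)^{\frac1{d-1}}\big(\varepsilon\lambda^{d/2}\big)^{\frac{d-2}{d-1}}.$$
In all cases the bracket is at most $2L(\lambda)+C\varepsilon\lambda^{(d-1)/2}$. Since $r\ge r_\varepsilon(\beta,d-1)$,
$$\sum_\lambda\varepsilon\lambda^{(d-1)/2}\le C\varepsilon\lambda_1^{(d-1)/2}\le Cr.$$
It remains to bound $\sum_\lambda L(\lambda)$. There are three cases.

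- If $\gamma\le\beta$, then $\lambda_1\le\lambda_0$ and the sum is empty.
- If $\gamma>\beta^*$, the terms decrease geometrically, and the sum is at most $C\lambda_0^{-\gamma}\le Cr$.
- If $\beta<\gamma<\beta^*$, the terms increase geometrically. Put $D=d-(\gamma-\beta)/\kappa>0$ and $\lambda_*=\varepsilon^{-2/(2\beta+D)}$. Substitution gives $L(\lambda_*)=\lambda_*^{-\beta}=r_\varepsilon(\beta,D)$. This equals $r$ under (3). Otherwise $D\le d-1$, and it is at most $r$. Hence $\lambda_1\le\lambda_*$, and the sum is at most $CL(\lambda_*)\le Cr$.

This proves the lemma. If $\gamma=\beta^*$, all the terms $L(\lambda)$ are equal, and the same kernel gives the additional factor $\log n$ mentioned in Remark 6. ∎
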